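# A Sharp Threshold for Bayesian Donor Set Selection with a Gaussian Process Term

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee, Lim, Kim and Wang (2026) proved that their Bayesian synthetic control recovers the true donor set in a simplified model. The model they fit also contains a Gaussian process term. We determine exactly how far their theorem extends to the fitted model with a constant intervention effect. As in their theorem, the donor pool is fixed, the errors are Gaussian, and the true temporal discrepancy is zero. Consistency for all admissible panels holds if and only if the number of true donors is below an explicit threshold. Under the hyperparameters of their simulations, it holds for up to 22 true donors and fails from 23 on. Under those of their West Germany analysis, it fails for every number. In our counterexample, a single donor with poor pre-intervention fit can take all the posterior mass and move the estimated effect to any prescribed value. We also find the sharp threshold when polynomial differences between donors are excluded up to a given degree. If all degrees are excluded, selection is consistent, but one range of hyperparameters forces credible intervals for the effect to be asymptotically at least as long as those of a polynomial regression discontinuity fit. An exponential right tail for the length-scale parameter removes the threshold.

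## 1 Introduction

A synthetic control is persuasive partly because one can see what it is made of. The method of Abadie and Gardeazabal (2003) and Abadie et al. (2010) estimates the untreated path of a treated unit by a convex combination of donors. The units with positive weight form the comparison group.

Bayesian versions attach uncertainty to the weights (Martinez and Vives-i-Bastida, 2024) and to the choice of donors (Xu and Zhou, 2025). The BASC model of Lee et al. (2026) puts a prior on the faces of the simplex and adds a Gaussian process (GP) for variation that the donors leave unexplained. Its authors prove donor-set consistency after removing the GP and the intervention term. Their main simulations and their application keep both.

In this paper, we keep their data-generating assumptions, including a true discrepancy of zero, and restore both terms. We obtain a necessary and sufficient condition for consistency over all admissible panels.

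The condition comes from the way the GP imitates zero. Its inverse-gamma prior makes a vanishing amplitude very costly, which leaves two possibilities. The length scale can collapse, so that the process merges with the noise. It can also grow beyond the observation window, so that the process becomes a polynomial. In the second regime, a donor that differs from the true synthetic control by a polynomial fits as well as the true donors and uses fewer weights. We compute the marginal likelihood of both regimes, including logarithmic factors, and compare them.

Several ingredients have precedents. Gramacy and Lee (2008) observed numerically that a GP fitted to linear data favors either zero or very large range. The polynomial limit of flat kernels is due to Driscoll and Fornberg (2002). Barthelmé and Usevich (2021) and Barthelmé et al. (2023) developed it for kernel spectra and GP regression at a fixed sample size, and our Lemma 1 is a version of their spectral estimates that is uniform in the sample size. Confounding between a GP and regressors is familiar in spatial statistics (Hodges and Reich, 2010; Paciorek, 2010) and in calibration (Brynjarsdóttir and O'Hagan, 2014). Liu and Xu (2026) study the division of labor between donors and a smooth residual tuned by cross-validation. Jiang and Tokdar (2021) prove selection consistency for covariates that enter the GP itself. Marginal likelihoods of power-times-logarithm order are typical of singular models (Watanabe, 2009). To our knowledge, the orders computed here and the resulting threshold are new.

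Section 2 recalls the model and the existing theorem. Section 3 states our results, Section 4 evaluates them at the published hyperparameters, and Section 5 discusses their scope. The appendices contain the proofs.

## 2 Review of Bayesian donor set selection

### 2.1 Notation

There are $T=T_0+T_1$ periods, and the intervention follows period $T_0$. The treated outcome is $y\in\mathbb R^T$, and the donor outcomes form $Y\in\mathbb R^{T\times J}$. A superscript $-$ restricts to $t\le T_0$. Let $D_t=\mathbb I(t>T_0)$.

We write $\mathcal P_k\subset\mathbb R^T$ for the polynomials in $t$ of degree at most $k$, with $\mathcal P_{-1}=\{0\}$. The orthogonal projection onto $\mathcal P_k$ is $P_k$. The notation $X_T\gtrsim_P z_T$ means $z_T/X_T=O_P(1)$. We write $X_T\asymp_P z_T$ if also $X_T=O_P(z_T)$.

### 2.2 BASC by Lee et al. (2026)

With a constant effect, which is the main specification of Lee et al., the model is

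$$
y=Yw+\alpha D+f+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I),\qquad f\sim N(0,\tau^2K),\qquad K_{tt'}=e^{-(t-t')^2/(2\kappa)}. \tag{1}
$$

A nonempty donor set $S$ has prior probability $\pi(S)$. Given $S$, the vector $w$ has the $\mathrm{Dirichlet}(\alpha_u,\dots,\alpha_u)$ law $\pi_S$ on the simplex face indexed by $S$. Further, $\alpha\sim N(0,\sigma_\alpha^2)$. The parameters $\sigma^2,\sigma_\alpha^2,\tau^2,\kappa$ have independent inverse-gamma priors. In particular,

$$
\pi(\tau^2)\propto(\tau^2)^{-a_\tau-1}e^{-b_\tau/\tau^2},\qquad \pi(\kappa)\propto\kappa^{-a_\kappa-1}e^{-b_\kappa/\kappa}. \tag{2}
$$

All hyperparameters are positive and fixed. The prior is denoted by $\Pi$ and the posterior by $\Pi(\cdot\mid y)$.

Theorem 3.3 of Lee et al. concerns the simplified model $y^-=Y^-w+\epsilon$ with known variance. Under their assumptions (A1)–(A4), its posterior concentrates on the true donor set, whatever the size of that set.

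## 3 Donor set selection with the Gaussian process term

### 3.1 Assumptions and rates

**Assumption 3.1.** The pool size $J$ is fixed, $T\to\infty$, and $T_1=O(T_0)$. The case $T_1=0$ is allowed.

- **(C1)** The data follow $y=Yw^*+\alpha^*D+\epsilon$ with $\epsilon\sim N(0,\sigma_*^2I)$. The true parameters are fixed, and $w^*$ is a simplex vector with support $S^*$ of size $s$.
- **(C2)** The matrix $Y$ is nonrandom and may depend on $T$. It satisfies $\|Y\|^2=O(T)$, and $T_0^{-1}(Y^-)^\top Y^-$ has a positive definite limit.
- **(C3)** The probabilities $\pi(S)$ are fixed and positive.

These conditions imply (A1)–(A4) of Lee et al. In particular, their separation condition (A3) follows from (C2), because faces not containing $S^*$ stay away from $w^*$.

We grade panels by how well the donors remain separated after detrending.

- **(B$_d$)** There is $c>0$ such that, for large $T$, $\|(Yv-u)^-\|^2\ge cT\|v\|^2$ for all $u\in\mathcal P_{d-1}$ and all $v$ with $\sum_jv_j=0$.

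Condition (B$_0$) follows from (C2), so $d=0$ adds no restriction. Condition (B$_1$) excludes donor contrasts that are level shifts, (B$_2$) also excludes linear trends, and so on.

For an integer $d\ge0$, define

$$
A_d=a_\kappa+d\,a_\tau+\frac{d(d+1)}4,\qquad
\lambda_d=2a_\kappa+\frac{d+1}2+\min_{m=1,2,\dots}\Big\{\frac{A_d}m+\frac{m-1}4\Big\}. \tag{3}
$$

Let $\ell_d=1$ if $4A_d=m(m+1)$ for a positive integer $m$, and let $\ell_d=0$ otherwise. Set

$$
r_W=T^{-b_\kappa}(\log T)^{a_\kappa-1},\qquad r_d=T^{-\lambda_d}(\log T)^{\ell_d},\qquad
R_T=\frac{T^{(s-1)/2}\,r_d}{r_W+r_0}. \tag{4}
$$

Here $r_W$ is the factor that the marginal likelihood pays when the GP imitates white noise. The factor for imitating a polynomial of degree $d$ is $r_d$. The true donor set also pays $T^{-(s-1)/2}$ for its weights.

### 3.2 The consistency threshold

Our example has $J=s+1$ donors. Fix positive weights $w_1^*,\dots,w_s^*$ summing to one and a real number $\beta$. The *decoy panel* is

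$$
Y_{tj}=\cos(jt)\quad(j\le s),\qquad
Y_{tJ}=\sum_{j\le s}w_j^*\cos(jt)+\Big(\frac t{T_0}\Big)^d+\beta D_t. \tag{5}
$$

Before the intervention, the mean squared gap between donor $J$ and the true synthetic control tends to $1/(2d+1)$. For $d=0$, the gap is a level shift and no rescaling of time is involved.

**Theorem 3.2 (Sharp threshold).** *Fix $d\ge0$, $s\ge1$ and the hyperparameters, and let Assumption 3.1 hold.*

*(a) If $R_T\to0$, then $\Pi(S=S^*\mid y)\to1$ in probability for every panel satisfying (B$_d$).*

*(b) The decoy panel satisfies (C2) and (B$_d$), and on this panel*

$$
\frac{\Pi(S=\{J\}\mid y)}{\Pi(S=S^*\mid y)}\asymp_P R_T.
$$

*Hence the conclusion of (a) holds if and only if $R_T\to0$.*

*(c) If $R_T\to\infty$, then $\Pi(S=\{J\}\mid y)\to1$ in probability on the decoy panel. If also $T_1\to\infty$, the posterior of $\alpha$ concentrates at $\alpha^*-\beta$.*

By (4), $R_T\to0$ when

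$$
s-1<2\{\lambda_d-\min(b_\kappa,\lambda_0)\},
$$

and $R_T\to\infty$ under the reverse strict inequality. At equality, the logarithms decide.

The simplified posterior is consistent on the decoy panel, by the theorem of Lee et al. In the full model, the mean has a second exact representation, which uses donor $J$ and a polynomial $f$. Theorem 3.2 determines which representation the posterior chooses. In particular, the existence of a second representation does not by itself destroy consistency.

### 3.3 Panels without polynomial contrasts

Many panels satisfy (B$_d$) for every $d$. By the ergodic theorem and summation by parts, this holds almost surely for stationary ergodic donors with a finite nonsingular covariance matrix. Both donor designs simulated by Lee et al. are of this kind, conditionally on the loadings. On such panels selection succeeds, but the GP can still reduce the precision of the estimated effect.

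For $0<p<1$, define

$$
\Lambda_m(p)=\min_{\deg u\le m}\int_0^1\{\mathbb I(x>p)-u(x)\}^2\,dx,
$$

where $u$ ranges over polynomials.

**Theorem 3.3 (Length-scale regimes and interval length).** *Let Assumption 3.1 hold, together with (B$_d$) for every $d$.*

*(a) For all $s$ and all hyperparameters, $\Pi(S\ne S^*\mid y)=O_P(T^{-\alpha_u/2})$.*

*(b) If $r_0=o(r_W)$, then $\Pi(\kappa\le1\mid y)\to1$ in probability. If $r_W=o(r_0)$, then $\Pi(\kappa\ge T^2\mid y)\to1$ in probability.*

*(c) Suppose that $r_W=o(r_0)$ and $T_0/T\to p\in(0,1)$. Let $m$ be the largest integer with $m(m+1)\le4a_\kappa$, and fix $\gamma\in(0,1)$. Every credible set for $\alpha$ with posterior probability at least $1-\gamma$ has Lebesgue measure at least*

$$
\{1-o_P(1)\}\,\frac{2z_{1-\gamma/2}\,\sigma_*}{\sqrt{T\Lambda_m(p)}},
$$

*where $z_{1-\gamma/2}$ is the standard normal quantile.*

The length in (c) is that of the least-squares interval for a jump fitted together with a global polynomial of degree $m$. Thus the shape parameter $a_\kappa$ imposes the precision loss of a regression discontinuity fit of degree about $2\sqrt{a_\kappa}$, although no trend is present.

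### 3.4 A prior without the threshold

The failure in Theorem 3.2 depends on the polynomial right tail of the prior for $\kappa$.

**Proposition 3.4.** *Multiply the density of $\kappa$ in (2) by $e^{-c_\kappa\kappa}$, for any fixed $c_\kappa>0$, and renormalize. Under Assumption 3.1 alone, $\Pi(S\ne S^*\mid y)=O_P(T^{-\alpha_u/2})$ for every $s$.*

Appendix B proves all three results.

## 4 Thresholds at the published hyperparameters

Lee et al. take $(a_\kappa,b_\kappa,a_\tau)=(5,2,1/2)$ in their simulations and $(3,1000,3)$ for West Germany. Table 1 evaluates (3) and (4) at these values.

| $d$ | Simulations: $(\lambda_d,\ell_d)$ | Largest $s$ | West Germany: $(\lambda_d,\ell_d)$ | Largest $s$ |
|---|---|---|---|---|
| 0 | $(25/2,\,1)$ | 22 | $(8,\,1)$ | none |
| 1 | $(66/5,\,0)$ | 23 | $(93/10,\,0)$ | 3 |
| 2 | $(14,\,1)$ | 25 | $(21/2,\,1)$ | 5 |
| 3 | $(89/6,\,0)$ | 26 | $(93/8,\,0)$ | 8 |

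*Table 1: The largest number of true donors for which consistency holds on every panel satisfying Assumption 3.1 and (B$_d$).*

For the simulation prior with $d=0$, we have $R_T\asymp T^{(s-22)/2}(\log T)^{-3}$. At $s=22$, the odds for the decoy therefore vanish only at rate $(\log T)^{-3}$.

For the West Germany prior, a level-shifted decoy defeats any two true donors, and a decoy with a linear trend defeats four. This prior also falls under Theorem 3.3(c), with $m=3$. At the ratio $p=31/44$ of that study, $\Lambda_3(p)\approx0.0414$. Credible intervals are then asymptotically at least $\{(1-p)/\Lambda_3(p)\}^{1/2}\approx2.67$ times as long as those of an oracle who knows $w^*$ and knows that $f=0$.

These are asymptotic properties of the two priors. They do not show that the published estimates, based on 44 years of data, are wrong.

## 5 Conclusion

The donor-set consistency theorem of Lee et al. extends to model (1) exactly up to the threshold in Theorem 3.2. The threshold depends on the length-scale prior and, for $d\ge1$, on the tail of the amplitude prior. It does not depend on the Dirichlet parameter or on the donor inclusion probabilities, so no fixed retuning of the selection prior removes it. An exponential tail for $\kappa$ does remove it.

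Our analysis assumes a fixed donor pool, fixed hyperparameters and a true discrepancy of zero. The lighter tail in Proposition 3.4 also discourages genuine long-range discrepancies. We have not quantified that cost.

## Appendix A. Bounds on the marginal likelihood

Rescaling the outcomes changes only $\alpha^*$ and the scale hyperparameters of the three variances, so we take $\sigma_*=1$. The arguments for (5) are unaffected by a constant multiple of $Y$.

Put $N_T=T^{-1/2}(1+T_1)^{-1/2}$. Fix an integer $L>d$ so large that

$$
(L-d)(L-d+1)>4A_d,\qquad T^{-L/4}=o\big(N_TT^{-(J+\alpha_u)/2}\min(r_W,r_0,r_d)\big).
$$

Let $V$ be the span of $\mathcal P_L$, $D$ and the columns of $Y$. Let $P$ project onto $V$, and put $Q=I-P$. Define

$$
v=w-w^*,\qquad \mu=Yv+(\alpha-\alpha^*)D,\qquad g=\mu+f,\qquad \tilde y=y-Yw^*-\alpha^*D.
$$

Under the full parameter $\theta$, the law $P_\theta$ of $\tilde y$ is $N(g,\sigma^2I)$. The true law $P^*$ is $N(0,I)$. With $h=T/\sqrt\kappa$, set

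$$
\mathcal W=\{\kappa\le1\},\qquad \mathcal F=\{h\le1,\ T\tau^2h^{2L+2}\le1\},\qquad
\Phi=\prod_{k=0}^L(1+T\tau^2h^{2k})^{-1/2}.
$$

For a parameter set $\mathcal B$, let $Z(\mathcal B)=\int_{\mathcal B}(dP_\theta/dP^*)\,d\Pi$. Posterior probabilities are proportional to $Z$. Commas denote intersections, and a donor set stands for the event that it is selected.

We use the testing and prior-mass method of Schwartz (1965) and Ghosal et al. (2000). Let $B$ have entries $1/2$ on its two first off-diagonals and zeros elsewhere. Put $q_0=\tilde y^\top Q\tilde y$ and $q_1=\tilde y^\top QBQ\tilde y$. For $M\ge1$, let

$$
\mathcal A_M=\{\|P\tilde y\|\le M,\ |q_0-T|\le M\sqrt T,\ |q_1|\le M\sqrt T\},
$$

and define

$$
\bar Z(\mathcal B)=\mathbb E^*[Z(\mathcal B);\mathcal A_M]=\int_{\mathcal B}P_\theta(\mathcal A_M)\,d\Pi .
$$

Chebyshev's inequality gives $P^*(\mathcal A_M^c)=O(M^{-2})$ uniformly in $T$. We repeatedly use two facts.

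- **(U)** If $\bar Z(\mathcal B)$ is $O(z_T)$, or $o(z_T)$, for every $M$, then $Z(\mathcal B)$ is $O_P(z_T)$, or $o_P(z_T)$, respectively.
- **(L)** If $\mathrm{KL}(P^*\|P_\theta)\le C$ on $\mathcal B$, then $Z(\mathcal B)\gtrsim_P\Pi(\mathcal B)$.

Fact (U) follows from Markov's inequality. Fact (L) follows from Jensen's inequality and $\mathbb E^*|\log(dP_\theta/dP^*)|\le \mathrm{KL}+2$. When $\mathcal B$ does not restrict $f$, both facts also apply with $f$ integrated out.

Call $\mathcal B$ *negligible* if $\bar Z(\mathcal B)=O(T^{-L/4})$ for every $M$. The set $\{\tau^2<(\log T)^{-2}\}$ is negligible, because its prior mass is smaller than every power of $T$. Below, $T$ is large, and constants $c,C>0$ may depend on all fixed quantities, including $L$ and $M$.

Finally, we introduce coordinates near $w^*$. Put $\delta_0=\min_{j\in S^*}w_j^*/2$ and $C_0^2=2(L+2J+4)$. Let $U$ have $s-1$ orthogonal columns of length $\delta_0/C_0$ that span the zero-sum vectors supported on $S^*$. If $S\supseteq S^*$, write

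$$
w=w^*+U\xi+\sum_{j\in S\setminus S^*}w_j(\mathbf 1_j-w^*), \tag{6}
$$

where $\mathbf 1_j$ is the $j$th vertex. On $\|v\|\le\delta_0$, the density of these coordinates under $\pi_S$ is of order $\prod_{j\in S\setminus S^*}w_j^{\alpha_u-1}$. If $S\not\supseteq S^*$, then $\|v\|\ge2\delta_0$. Consequently,

$$
\int e^{-c\sqrt T\|v\|}d\pi_S\le CI_S+e^{-c\delta_0\sqrt T},\qquad
I_S=\begin{cases}T^{-(s-1)/2},&S=S^*,\\ T^{-(s-1+\alpha_u)/2},&S\supsetneq S^*,\\0,&\text{otherwise.}\end{cases} \tag{7}
$$

**Lemma 1 (Kernel estimates).** *Let $E=[\phi_0,\dots,\phi_L]$ have orthonormal columns with $\phi_k\in\mathcal P_k$.*

*(i) For $k\ge0$, $\operatorname{tr}\{(I-P_{k-1})K\}\le Th^{2k}$.*

*(ii) If $h\le1$, then $E^\top KE\succeq cT\operatorname{diag}(1,h^2,\dots,h^{2L})$. If $h\ge1$, then $E^\top KE\succeq c(T/h)I$.*

*(iii) On $\mathcal F$, $\det(I+\tau^2K)^{-1/2}\asymp\Phi$. Also on $\mathcal F$, for $u\in\mathcal P_k$ and $k\le L$,*

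$$
u^\top(I+\tau^2K)^{-1}u\le C\|u\|^2/(T\tau^2h^{2k}).
$$

*(iv) $\|(I-P_L)D\|^2\ge cT_1$.*

*Proof.* Put $x_t=t/T$. For $\omega\sim N(0,1)$, we have $K_{tt'}=\mathbb E\,e^{ih\omega(x_t-x_{t'})}$.

(i) The trace equals $\mathbb E\|(I-P_{k-1})(e^{ih\omega x_t})_t\|^2$. Taylor's theorem bounds this by $Th^{2k}\mathbb E\omega^{2k}/(k!)^2\le Th^{2k}$.

(ii) Let $u=\sum_ka_k\phi_k$ and $m_j=T^{-1/2}\sum_tu_tx_t^j$ for $j\le L$. Then $m=Ra$, where $R$ is lower triangular and $RR^\top$ converges to the Hilbert matrix. Hence $R^{-1}$ is bounded and lower triangular. For $h\le1$, it follows that $\sum_kh^{2k}a_k^2\le C\sum_jh^{2j}m_j^2$. Moreover,

$$
\Big|T^{-1/2}\sum_tu_te^{ih\omega x_t}-\sum_{j\le L}\frac{(ih\omega)^jm_j}{j!}\Big|\le|h\omega|^{L+1}\|a\|.
$$

Take $L^2$ norms in $\omega$. Since the monomials are linearly independent,

$$
(u^\top Ku/T)^{1/2}\ge(c-Ch)\Big(\sum_kh^{2k}a_k^2\Big)^{1/2}.
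$$

This proves (ii) for $h\le h_0$, where $h_0$ is a small constant. For $h>h_0$, the $N(0,h^2)$ density is at least $h_0/h$ times the $N(0,h_0^2)$ density. Thus $K(h)\succeq(h_0/h)K(h_0)$, which covers the remaining cases.

(iii) Put $\Sigma=\tau^2K$. On $\mathcal F$, part (i) gives $\operatorname{tr}\{(I-P_L)\Sigma\}\le1$. Part (ii), Hadamard's inequality and part (i) yield

$$
c\Phi^{-2}\le\det(I+E^\top\Sigma E)\le\det(I+\Sigma)\le e\,\Phi^{-2}.
$$

Next, $u^\top(I+\Sigma)^{-1}u=\min_a\{\|u-\Sigma a\|^2+a^\top\Sigma a\}$. Choose $a=E(E^\top\Sigma E)^{-1}E^\top u$. Then $P_L\Sigma a=u$, so

$$
\|u-\Sigma a\|^2=\|(I-P_L)\Sigma a\|^2\le\operatorname{tr}\{(I-P_L)\Sigma\}\,a^\top\Sigma a\le a^\top\Sigma a.
$$

By (ii), $a^\top\Sigma a\le C\|u\|^2/(T\tau^2h^{2k})$.

(iv) Since $T_0\ge cT$, every $u\in\mathcal P_L$ satisfies $\|u\|\le C\|u^-\|\le C\|D-u\|$. Hence $\|D\|\le(1+C)\|D-u\|$. ∎

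**Lemma 2 (Hyperprior integrals).** *Let $k\in\{0,d\}$, and fix $c_1>0$ and $C_1\ge1$.*

*(i) $\mathbb E_\Pi[\Phi\exp\{-c_1T/(1+T\tau^2h^{2k})\};\mathcal F]=O(r_k)$.*

*(ii) $\mathbb E_\Pi[\Phi;\mathcal F,\ C_1\le\tau^2h^{2k}\le2C_1]\ge cr_k$. Moreover, $\mathbb E_\Pi[\Phi;\mathcal F]\asymp r_0$.*

*(iii) If $m\ge0$ is an integer with $m(m+1)\le4a_\kappa$, then $\mathbb E_\Pi[\Phi;\mathcal F,\ T\tau^2h^{2m}\le\log T]=o(r_0)$.*

*Proof.* Put $x=h^2$ and $\eta=\tau^2x^k$. For $x\le1$, their joint prior density is of order

$$
T^{-2a_\kappa}x^{a_\kappa+ka_\tau-1}\eta^{-a_\tau-1}e^{-b_\tau x^k/\eta}.
$$

At $\eta=1$,

$$
\Phi\asymp T^{-(k+1)/2}x^{k(k+1)/4}\prod_{j=1}^{L-k}(1+Tx^j)^{-1/2}.
$$

The ratio of $\Phi$ at a general $\eta$ to its value at $\eta=1$ lies between $1$ and $\eta^{-(L+1)/2}$.

Substitute $x=T^{-z}$. At $\eta=1$, and without the factor $e^{-b_\tau x^k/\eta}$, the integral over $x\le1$ has order

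$$
T^{-2a_\kappa-(k+1)/2}\log T\int_0^\infty T^{-H(z)}dz,\qquad
H(z)=A_kz+\frac12\sum_{j=1}^{L-k}(1-jz)_+. \tag{8}
$$

The function $H$ is convex and piecewise linear. For $0\le j<L-k$, its slope on $(1/(j+1),1/j)$ is $A_k-j(j+1)/4$, with $1/0=\infty$. Its slope below $1/(L-k)$ is negative by the choice of $L$. At the corners, $H(1/j)=A_k/j+(j-1)/4$.

If $\ell_k=0$, the minimum is attained at one corner. If $\ell_k=1$, it is attained on an interval. Therefore $\log T\int T^{-H}\asymp T^{-\min H}(\log T)^{\ell_k}$, and (8) has order $r_k$.

For (i), bound the exponential in the statement by $e^{-c_1/(2\eta)}+e^{-c_1T/2}$. The first term makes the integral over $\eta$ finite. The second contributes at most $e^{-c_1T/2}$.

For (ii), take $\eta\in[C_1,2C_1]$. Then $e^{-b_\tau x^k/\eta}\ge e^{-b_\tau}$. The constraint $\mathcal F$ requires only $z\ge1/(L+1-k)+o(1)$, so it retains a fixed neighborhood of the minimizers. This proves the lower bounds. When $k=0$, the prior factor $e^{-b_\tau/\eta}$ makes the integral over all $\eta$ finite, which gives the upper bound.

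For (iii), take $k=0$ and discard $\tau^2<(\log T)^{-2}$. Nothing remains if $m=0$. Otherwise, what remains lies in $z\ge1/m-o(1)$, and $H$ is strictly increasing on $[1/m,\infty)$. If $m(m+1)<4a_\kappa$, then $H(1/m)>\min H$, and we gain a power of $T$. If equality holds, this range contributes $o(\log T)T^{-\min H}$ to $\log T\int T^{-H}$, while $\ell_0=1$. ∎

**Lemma 3 (Gaussian bounds).** *Fix $(\tau^2,\kappa)\in\mathcal F$ and $\nu\in V$. Let $G$ have at most $J$ columns, all in $V$, and let $\xi$ be standard normal and independent of $f$. Put $X=f+G\xi+\nu$ and $\Gamma=\tau^2K+GG^\top$.*

*(i) For every unit vector $u\in V$, with $C$ depending only on $L$ and $J$,*

$$
\mathbb E\,e^{-\|PX\|^2/6}\le C\det(I+\Gamma)^{-1/2}\exp\Big\{-\frac{(u^\top\nu)^2}{6+2u^\top\Gamma u}\Big\}.
$$

*(ii) If $\nu^\top(I+\Gamma)^{-1}\nu\le1$, then $\Pr(\|X\|^2+\|\xi\|^2\le C_0^2)\ge\frac14\det(I+\Gamma)^{-1/2}$.*

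*Proof.* By Lemma 1(i), $\operatorname{tr}(Q\Gamma)\le1$. The expectation in (i) equals

$$
\det(I+P\Gamma P/3)^{-1/2}\exp\{-\nu^\top(3I+P\Gamma P)^{-1}\nu/2\}.
$$

Fischer's inequality gives $\det(I+\Gamma)\le e\,3^{\dim V}\det(I+P\Gamma P/3)$. The Cauchy–Schwarz inequality gives $\nu^\top(3I+P\Gamma P)^{-1}\nu\ge(u^\top\nu)^2/(3+u^\top\Gamma u)$. This proves (i).

For (ii), tilt the law by $e^{-\|X\|^2/2}$. The normalizing constant is at least $e^{-1/2}\det(I+\Gamma)^{-1/2}$. Under the tilted law, $X$ and $\xi$ have means $(I+\Gamma)^{-1}\nu$ and $-G^\top(I+\Gamma)^{-1}\nu$. Their squared norms sum to at most one.

The tilted covariance of $\xi$ is at most $I$. That of $X$ is $\Gamma(I+\Gamma)^{-1}$, whose trace is at most $\dim V+\operatorname{tr}(Q\Gamma)\le L+J+3$. By Markov's inequality, the event has tilted probability at least $1/2$. The claim follows because $e^{-\|X\|^2/2}\le1$. ∎

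**Lemma 4 (Short length scales).** *The set $\{1<\kappa\le T\}$ is negligible. Moreover,*

$$
\bar Z(S,\mathcal W)\le CN_Tr_WI_S+O(T^{-L/4}),\qquad Z(S^*,\mathcal W)\gtrsim_PN_Tr_WI_{S^*}.
$$

*Proof.* With $f$ integrated out, $\tilde y\sim N(\mu,\Omega)$, where $\Omega=\sigma^2I+\tau^2K$. Put

$$
\omega=\sigma^2+\tau^2,\qquad \bar\omega=\max(\omega,1),\qquad \rho=e^{-1/(2\kappa)},\qquad k_\kappa=1+\sqrt{2\pi\kappa}.
$$

Row sums give $\|\Omega\|\le\bar\omega k_\kappa$. Hence the Frobenius norm of $\Omega$ is at most $F=\bar\omega\sqrt{Tk_\kappa}$.

We have $Q\mu=0$, and both $Q-I$ and $QBQ-B$ have bounded rank and norm. Therefore $\mathbb Eq_0=T\omega+O(F)$ and $\mathbb Eq_1=T\tau^2\rho+O(F)$. The inequality of Hanson and Wright (1971) gives $\Pr(|q_i-\mathbb Eq_i|\ge x)\le Ce^{-cx/F}$. Also, the component of $P\tilde y$ along $\mu$ is normal with mean $\|\mu\|$ and variance at most $\bar\omega k_\kappa$.

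Each constraint in $\mathcal A_M$ thus gives an exponential bound. Their geometric mean is

$$
P_\theta(\mathcal A_M)\le C\exp\Big\{-c\,\frac{\sqrt T|\omega-1|+\sqrt T\tau^2\rho+\|\mu\|}{\bar\omega\sqrt{k_\kappa}}\Big\}. \tag{9}
$$

Suppose that $\kappa\le T$ and $\tau^2\ge(\log T)^{-2}$. If $\omega>2$ or $\kappa>1$, then (9) is at most $C\exp\{-cT^{1/4}/\log^2T\}$. These sets are negligible.

On the remaining set, $\bar\omega\sqrt{k_\kappa}\le4$. By (C2), $\|\mu\|\ge c\sqrt T\|v\|$ and $\sqrt{T_1}|\alpha-\alpha^*|\le\|\mu\|+C\sqrt T\|v\|$. Hence

$$
\|\mu\|\ge c(\sqrt T\|v\|+\sqrt{T_1}|\alpha-\alpha^*|).
$$

The marginal priors of $\sigma^2$ and $\alpha$ have bounded densities, so integrating (9) over them gives the factor $CN_T$. The integral over $w$ is bounded by (7).

It remains to integrate over $(\tau^2,\kappa)$. Since $1/\kappa$ is gamma distributed,

$$
\Pi(\rho\le x)\asymp x^{2b_\kappa}\{1+\log(1/x)\}^{a_\kappa-1},\qquad0<x\le1.
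$$

It follows that $\Pi(\rho\le xT^{-1/2})\le Cr_W\max(1,x)^{2b_\kappa+1}$ for all $x>0$. For an independent standard exponential variable $X$,

$$
\mathbb E_\Pi e^{-c\sqrt T\tau^2\rho}=\Pr\{\rho\le X/(c\tau^2\sqrt T)\}\le Cr_W,
$$

because $X/\tau^2$ has all moments. This proves the upper bound.

For the lower bound, take $S=S^*$ and impose

$$
\|v\|\le T^{-1/2},\quad|\alpha-\alpha^*|\le(1+T_1)^{-1/2},\quad\tfrac14\le\tau^2\le\tfrac12,\quad|\omega-1|\le T^{-1/2},\quad\rho\le T^{-1/2}.
$$

This subset of $\mathcal W$ has prior mass at least $cN_Tr_WI_{S^*}$. On it, $\|\mu\|$ and the Frobenius norm of $\Omega-I$ are bounded, and $\|\Omega-I\|\to0$. The Kullback–Leibler divergence is therefore bounded, and (L) applies. ∎

**Lemma 5 (Long length scales).** *If $\mathcal B$ does not restrict $\sigma^2$, then*

$$
\bar Z(\mathcal B)\le CT^{-1/2}\,\mathbb E_\Pi[e^{-\|Pg\|^2/6};\mathcal B]+e^{-cT},\qquad
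Z(\mathcal B)\gtrsim_PT^{-1/2}\,\Pi(\mathcal B,\ \|g\|\le C_0+1). \tag{10}
$$

*The set $\{\kappa>T\}\setminus\mathcal F$ is negligible. Under (B$_d$), on $\mathcal F$,*

$$
\mathbb E_\Pi[e^{-\|Pg\|^2/6}\mid w,\alpha,\tau^2,\kappa]\le C\Phi\exp\Big\{-c\|(I-P_L)\mu\|^2-\frac{cT\|v\|^2}{1+T\tau^2h^{2d}}\Big\}, \tag{11}
$$

$$
\mathbb E_\Pi[e^{-\|Pg\|^2/6}\mid w,\tau^2,\kappa]\le\frac{C\Phi}{\sqrt{1+T_1}}\exp\Big\{-c\operatorname{dist}(w)^2-\frac{cT\|v\|^2}{1+T\tau^2h^{2d}}\Big\}. \tag{12}
$$

*Here $\operatorname{dist}(w)$ is the distance from $Yv$ to $\mathcal P_L+\mathbb RD$.*

*Proof.* Fix $g$. If $\sigma^2>2$, the lower tail of the chi-square law gives $P_\theta(\mathcal A_M)\le e^{-cT}$. Let $\sigma^2\le2$. Then $P\tilde y$ and $q_0$ are independent, and

$$
P_\theta(\|P\tilde y\|\le M)\le e^{M^2/2}\,\mathbb E_\theta e^{-\|P\tilde y\|^2/2}\le Ce^{-\|Pg\|^2/6}.
$$

The mean of $q_0$ is $\bar q=\|Qg\|^2+(T-\dim V)\sigma^2$, and its variance is at most $8\bar q$. Chebyshev's inequality gives

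$$
P_\theta(|q_0-T|\le M\sqrt T)\le C\min\{1,\,T/(\bar q-T)^2\}+C/T.
$$

The integral of this bound against the prior of $\sigma^2$ is $O(T^{-1/2})$, uniformly in $g$. This proves the first part of (10). The second follows from (L) on $|\sigma^2-1|\le T^{-1/2}$.

Since $\|Pg\|\ge\|E^\top g\|$, averaging $e^{-\|Pg\|^2/6}$ over $f$ gives at most $\det(I+\tau^2E^\top KE/3)^{-1/2}$. We apply Lemma 1(ii) in two cases.

- If $\kappa>T$ and $h>1$, the bound is at most $C(\tau^2\sqrt T)^{-(L+1)/2}$.
- If $h\le1$ and $T\tau^2h^{2L+2}>1$, then $T\tau^2h^{2k}\ge(T\tau^2)^{1-k/(L+1)}$. The bound is at most $C(T\tau^2)^{-(L+2)/4}$.

Both are $O(T^{-L/4})$ when $\tau^2\ge(\log T)^{-2}$, which proves negligibility.

For (11), apply Lemma 3(i) with $G=0$, $\nu=\mu$ and $u$ proportional to $(I-P_{k-1})\mu$. If that vector is zero, omit the exponential factor. By Lemma 1, the resulting bound is

$$
C\Phi\exp\{-\|(I-P_{k-1})\mu\|^2/(6+2T\tau^2h^{2k})\}.
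$$

Take the geometric mean for $k=L+1$ and $k=d$. Since $D^-=0$, condition (B$_d$) gives $\|(I-P_{d-1})\mu\|^2\ge cT\|v\|^2$, and (11) follows.

Finally, $\|(I-P_L)\mu\|^2=\operatorname{dist}(w)^2+\|(I-P_L)D\|^2(\alpha-\alpha_w)^2$ for some $\alpha_w$. Integration over $\alpha$, using Lemma 1(iv), gives (12). ∎

## Appendix B. Proofs of the main results

By Lemmas 4 and 5, the complement of $\mathcal W\cup\mathcal F$ is negligible. We first record a lower bound that needs only Assumption 3.1. Let

$$
G=[YU,\,D],\qquad\Psi=\det(I+\tau^2K+GG^\top)^{-1/2},\qquad\zeta_T=T^{-1/2}\,\mathbb E_\Pi[\Psi;\mathcal F].
$$

Given $S=S^*$, the prior density of $(\xi,\alpha-\alpha^*)$ is at least a constant times the standard normal density on the ball of radius $C_0$. Lemma 3(ii) and (10) give $Z(S^*,\mathcal F)\gtrsim_P\zeta_T$. Also,

$$
\Psi\ge\det(I+\tau^2K)^{-1/2}\det(I+G^\top G)^{-1/2}\ge c\,\Phi\,I_{S^*}(1+T_1)^{-1/2}.
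$$

Lemmas 2(ii) and 4 now yield

$$
Z(S^*)\gtrsim_P\zeta_T^*,\qquad\text{where}\quad\zeta_T^*=\zeta_T+N_TI_{S^*}r_W\ge cN_TI_{S^*}(r_0+r_W). \tag{13}
$$

**Proof of Theorem 3.2(a).** Fix $S\ne S^*$ and $0<\delta\le\delta_0$. Lemma 4 gives $\bar Z(S,\mathcal W)=o(\zeta_T^*)$. We divide $\mathcal F$ according to the size of $v$.

*(i) The case $\|v\|\ge\delta$.* By (10), (12) and Lemma 2(i),

$$
\bar Z(S,\mathcal F,\|v\|\ge\delta)\le C_\delta N_Tr_d\le C_\delta'R_T\zeta_T^*. \tag{14}
$$

*(ii) The case $\|v\|<\delta$.* Here $S\supsetneq S^*$. In the coordinates (6), the density on this set is at most $C\prod_{j\in S\setminus S^*}w_j^{\alpha_u-1}$ times the standard normal density of $\xi$. The constant does not depend on $\delta$.

Fix the extra weights and $\sigma_\alpha$. Apply Lemma 3(i) with the matrix $[YU,\sigma_\alpha D]$ and the shift

$$
\nu=\sum_{j\in S\setminus S^*}w_jY(\mathbf 1_j-w^*)-\alpha^*D.
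$$

After dropping the exponential factor, the bound is $C\max(1,\sigma_\alpha^{-1})\Psi$. We have $\mathbb E_\Pi\sigma_\alpha^{-1}<\infty$, and each extra weight is less than $\delta$. Integration and (10) give

$$
\bar Z(S,\mathcal F,\|v\|<\delta)\le C\delta^{\alpha_u}\zeta_T+e^{-cT}.
$$

If $R_T\to0$, the two cases show that $\limsup\bar Z(S)/\zeta_T^*\le C\delta^{\alpha_u}$. Letting $\delta\downarrow0$ and using (U) gives $Z(S)=o_P(\zeta_T^*)$. There are finitely many donor sets, so (13) completes the proof. ∎

**Proof of Theorem 3.2(b).** Put $\chi_t=(t/T_0)^d$ and $\bar w_j=w_j-(1-w_J)w_j^*$ for $j\le s$. Then

$$
(Yv)_t=\sum_{j\le s}\bar w_j\cos(jt)+w_J(\chi_t+\beta D_t).
$$

No positive integer is a multiple of $2\pi$, so each sequence $\cos(jt)$, $j\ge1$, has bounded partial sums. For the normalized inner product on $t\le T_0$, the cosines therefore have limiting Gram matrix $I/2$. By summation by parts, they are asymptotically orthogonal to every power of $t/T_0$. Any finite family of these powers has a positive definite limiting Gram matrix. This proves (C2) and (B$_d$), and also

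$$
\operatorname{dist}(w)^2\ge cT\|\bar w\|^2. \tag{15}
$$

On the face $S^*$, we have $\|\bar w\|=\|v\|$. Equations (10), (12) and (15), together with Lemmas 2(ii) and 4, give an upper bound matching (13). Thus

$$
Z(S^*)\asymp_PN_TI_{S^*}(r_W+r_0).
$$

For the decoy, $I_{\{J\}}=0$. Lemma 4 and the first inequality in (14) give $Z(\{J\})=O_P(N_Tr_d)$.

For the lower bound, note that $g=f+\chi+(\alpha-\alpha^*+\beta)D$ when $S=\{J\}$, and that $\|\chi\|^2\le CT$. By Lemma 1(iii), there is $C_1\ge1$ such that $\chi^\top(I+\tau^2K)^{-1}\chi\le1$ on $\mathcal F\cap\{\tau^2h^{2d}\ge C_1\}$. Lemmas 3(ii) and 2(ii) then give $\Pi(\|f+\chi\|\le C_0)\ge cr_d$.

Independently, $|\alpha-\alpha^*+\beta|\le(1+T_1)^{-1/2}$ has prior probability at least $c(1+T_1)^{-1/2}$. By (10),

$$
Z(\{J\})\asymp_PN_Tr_d. \tag{16}
$$

The posterior odds therefore have order $R_T$. This sequence has the order of a power of $T$ times a power of $\log T$. If it does not tend to zero, it is bounded away from zero, and consistency fails. ∎

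**Proof of Theorem 3.2(c).** Since $r_d=O(r_0)$, the condition $R_T\to\infty$ forces $s\ge2$. Fix $S\ne\{J\}$.

In the coordinates (6), $\|\bar w\|=\|U\xi\|$. By Lemmas 2(ii) and 4 and by (10), (12) and (15), the sets $\mathcal W$ and $\mathcal F\cap\{\|v\|<\delta_0\}$ contribute at most

$$
CN_TI_{S^*}(r_W+r_0)=o(N_Tr_d)
$$

to $\bar Z(S)$. By Lemma 2(i), the rest of $\mathcal F$ contributes at most

$$
CN_Tr_d\int e^{-cT\|\bar w\|^2}d\pi_S+e^{-cT}.
$$

The set $\{\bar w=0\}$ is the segment from $w^*$ to $\mathbf 1_J$. It has $\pi_S$-measure zero, because $s\ge2$ and $S\ne\{J\}$. Dominated convergence and (U) give $Z(S)=o_P(N_Tr_d)$. By (16), the posterior concentrates on $\{J\}$.

On this donor set, $\|(I-P_L)\mu\|^2\ge cT_1(\alpha-\alpha^*+\beta)^2$. For $\varepsilon>0$, equations (10) and (11) and Lemma 2(i) yield

$$
\bar Z(\{J\},\ |\alpha-\alpha^*+\beta|>\varepsilon)\le CT^{-1/2}e^{-c\varepsilon^2T_1}r_d+O(T^{-L/4}).
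$$

This is $o(N_Tr_d)$ when $T_1\to\infty$. ∎

**Proof of Theorem 3.3.** Use Appendix A with $d=0$. Condition (B$_{L+1}$) gives $\operatorname{dist}(w)^2\ge cT\|v\|^2$. By (7), (10) and (12), every set $\mathcal H\subseteq\mathcal F$ of values of $(\tau^2,\kappa)$ satisfies

$$
\bar Z(S,\mathcal H)\le CN_TI_S\,\mathbb E_\Pi[\Phi;\mathcal H]+O(T^{-L/4}). \tag{17}
$$

Take $\mathcal H=\mathcal F$ and use Lemma 2(ii). Comparison of this bound and Lemma 4 with (13) proves (a) and (b), since $\kappa\ge T^2$ on $\mathcal F$.

For (c), we first show that the posterior concentrates on

$$
\mathcal G=\mathcal F\cap\{T\tau^2h^{2m}>\log T,\ \ \sigma_\alpha^2\ge T^{-1/2},\ \ \sigma\ge1-T^{-1/4}\}.
$$

The first restriction follows from (17) and Lemma 2(iii). The second fails with superpolynomially small prior probability.

For the third, write $Q\tilde y=Qf+\sigma Q\epsilon_0$ with $\epsilon_0$ standard normal. On $\mathcal A_M$, we have $\|Q\tilde y\|\ge\sqrt T-M$. If $\sigma<1-T^{-1/4}$, this forces

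$$
\|Qf\|\ge T^{1/4}/4\qquad\text{or}\qquad\|\epsilon_0\|\ge\sqrt T+T^{1/4}/2.
$$

On $\mathcal F$, we have $\mathbb E\|Qf\|^2\le1$. Gaussian concentration bounds both probabilities by $Ce^{-c\sqrt T}$, so this part of $\mathcal F$ is negligible.

Now integrate out $f$ and condition on all other parameters except $\alpha$. The posterior of $\alpha$ is normal with precision

$$
\sigma_\alpha^{-2}+D^\top(\sigma^2I+\tau^2K)^{-1}D.
$$

Split $D=P_mD+(I-P_m)D$, noting that $m<L$. On $\mathcal G$, Lemma 1(iii) gives

$$
\{D^\top(I+\tau^2K)^{-1}D\}^{1/2}\le\|(I-P_m)D\|+C\sqrt{T/\log T}.
$$

Riemann sums give $\|(I-P_m)D\|^2/T\to\Lambda_m(p)>0$. The precision is therefore at most $T\{\Lambda_m(p)+o(1)\}$, uniformly on $\mathcal G$.

Among sets of Lebesgue measure $l$, an interval centered at the mean has the largest normal probability. Hence any such set has posterior probability at most

$$
\Pr\Big(|N(0,1)|\le\tfrac l2\sqrt{T\{\Lambda_m(p)+o(1)\}}\Big)+\Pi(\mathcal G^c\mid y).
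$$

This proves (c). ∎

**Proof of Proposition 3.4.** The new density of $\kappa$ is at most a constant multiple of the old one, and the two are comparable on $(0,1]$. Lemma 4 therefore remains valid. The set $\{\kappa>T\}$ now has exponentially small prior mass and is negligible. For each $S\ne S^*$, Lemma 4 and the choice of $L$ give $Z(S)/Z(S^*)=O_P(T^{-\alpha_u/2})$. ∎
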